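# Noisy subspace clustering from pairs and triples: A polynomial time approach for arbitrary Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agglomerative subspace clustering starts from many small pure clusters and merges them without knowing the final number of clusters. We show that initial clusters of constant size suffice to solve this problem in polynomial time, for arbitrary subspaces, covariances and noise levels. Given pairs of independent points from a common unlabelled component, every mixture of Gaussians can be learned, together with its optimal merging score. The time is polynomial in the dimension, the inverse smallest weight, the inverse accuracy and the logarithm of the condition number. No separation is assumed. When the component densities are quantitatively linearly independent, pairs also determine the number of clusters, and triples give a clustering whose error approaches the Bayes error. For single points, known lower bounds give strong evidence that no such algorithm exists. The proof rests on a general theorem: mixtures of sequence models whose conditional densities are linear in known features are learnable from pairs in polynomial time.

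## I. Introduction

*Clustering* asks which data points share a source. In many high dimensional datasets, each source produces points near a linear or affine subspace, and the task is called *subspace clustering* [2]. If the signal and the noise are Gaussian, the data follow a Gaussian mixture. Its covariances are unknown, different from one another and typically ill conditioned.

Guarantees for self-representation and thresholding methods [3], [4] require small affinity between the subspaces and evenly spread points. Algorithms for general Gaussian mixtures avoid these conditions, but take time at least exponential in the number $L$ of components [5], [6]. Time polynomial in both $L$ and the dimension $n$ has been achieved for spherical components [10], [11] and for regressions with standard Gaussian covariates [11], [12].

For general covariances there are barriers. Statistical query algorithms need $n^{\Omega(L)}$ resources [7], and $n^{\Omega(\log L)}$ even with equal weights [8]. Lattice assumptions also exclude polynomial time density estimation [9].

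### A. Motivation

Menon, Gokularam and Kalyani [1] start from a fine, pure clustering. They merge clusters using the Bhattacharyya distance between angle distributions, and stop without being told $L$. Their analysis assumes Gaussian angles whose parameters differ within and between subspaces. It also needs fairly large initial clusters, while their experiments succeed with three or four points per cluster.

This raises a basic question. *Do initial clusters of two or three points make the problem tractable in general, and what score should be used to merge them?*

Work on grouped observations gives partial answers. Identifiability is studied in [13], and consistency of a nonconvex kernel density method in [14]. Spectral methods for triples [15], [16] are efficient once they are given features whose component means are well conditioned and linearly independent. Finding such features is the difficulty. For regressions with component-dependent covariates, [17] uses pairs along with some groups of size about $\sqrt L$. To our knowledge, no algorithm polynomial in $n$ and $L$ was known for general Gaussian mixtures with groups of any constant size.

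### B. Contributions

We prove the following results.

1. From pairs, any Gaussian mixture and its optimal merging score can be learned in polynomial time (Theorem 2).
2. If the component densities are quantitatively linearly independent, pairs give $L$, and triples give the Bayes clustering up to an arbitrarily small excess error (Theorem 3).
3. The first result extends to a broad class of sequence models (Theorem 1). It includes mixtures of Markov chains and of Bayesian networks with different unknown graphs.

The Gaussian algorithms take one integer, which can be set from the sample size. They are therefore parameter free in the sense of [1].

Several ingredients have precedents. Alternately enlarging and pruning a feature space is the approach of [10], [11], and our form of it resembles hierarchical slow feature analysis [18]. Bridging distributions are used for density ratios in [19]. Our linear system resembles the clock construction of [21]. The noise sequence comes from diffusion models [20], and the last step is standard tensor decomposition [15]. The new step is to make all partial likelihoods the solution of one well conditioned linear system, which can be solved from pairs although its coefficients are unknown.

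### C. Organization of the paper

Section II gives the definitions and Section III the algorithm. Section IV contains the analysis, with some proofs deferred to the appendices. Section V discusses the scope of the results.

## II. Overview and Essential Definitions

Let $p=\sum_{k=1}^L w_k\mu_k$ be a mixture with all $w_k\ge w$, so that $L\le 1/w$. Let $\pi_k=w_k\,d\mu_k/dp$ be the posterior probability of component $k$.

**Definition 1.** An *initial cluster* is formed by drawing $k$ with probability $w_k$ and then drawing independent points from $\mu_k$. The label $k$ is hidden. Different initial clusters are independent. Those of sizes two and three are called *pairs* and *triples*.

**Definition 2.** The *merging score* is
$$K(x,x')=\sum_{k}\frac{\pi_k(x)\pi_k(x')}{w_k}\in[0,1/w].$$

This is the density of a pair with respect to $p\otimes p$. By the Neyman–Pearson lemma, it is the optimal statistic for distinguishing a pair from two independent points. We measure the error of an estimate by $\|\hat K-K\|_1$, the norm in $L^1(p\otimes p)$. Our estimates attach independent auxiliary randomness to each point, which we regard as part of the point.

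**Definition 3.** The *overlap matrix* has entries $\Gamma_{kl}=\int\pi_k\pi_l\,dp/\sqrt{w_kw_l}$. Its smallest eigenvalue is denoted by $\lambda$.

**Definition 4.** Let the $\mu_k$ be laws of sequences $y=(y_1,\dots,y_T)$. Let $\rho_{k,t}(y_{\le t})$ be the conditional density of $y_t$ given $y_{<t}$, with respect to a probability measure $\nu$ that we can sample. The mixture is a *linear sequence model* with bounds $R,H\ge1$ and *defect* at most $\zeta$ if the following holds. There are known feature maps $\phi_t(y_{\le t})$ of norm at most $1$, and unknown vectors $\theta_{k,t}$ of norm at most $R$, such that $\sigma_{k,t}=\langle\theta_{k,t},\phi_t\rangle$ satisfies
$$0\le\sigma_{k,t}\le\min(\rho_{k,t},H)\ \text{ everywhere},\qquad \mathbb E_{y_{<t}\sim\mu_k}\int(\rho_{k,t}-\sigma_{k,t})\,d\nu(y_t)\le\zeta .$$

**Definition 5.** For $\mu_k=\mathcal N(m_k,\Sigma_k)$, put $\Sigma_k^\tau=\Sigma_k+\tau I$. Let $p^\tau$ be the mixture with these covariances, and $K^\tau$ its merging score. A *frame* is a vector $c$ with a positive definite matrix $F$. It *fits* component $k$ at level $\tau$ with quality $Q$ if
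$$\Sigma_k^\tau+(m_k-c)(m_k-c)^\top\preceq F\preceq Q\,\Sigma_k^\tau .$$
Such a frame also fits at every level in $[\tau/2,\tau]$ with quality $2Q$.

A natural approach to sequences is to update approximate likelihoods one symbol at a time, compressing them after each update. The errors can then be multiplied at every step. We instead solve afresh for the likelihoods of *all* prefixes whenever a symbol is added. The model learned so far serves only to generate artificial continuations. Its density is computable, so its inaccuracy does not perturb the equations.

**Other notations.** Unmarked norms are Euclidean or operator norms. Constants $C,C_1,\dots$ and those in $O(\cdot)$ are absolute. Running times count expected real arithmetic operations and random draws, with symmetric eigendecomposition charged polynomial cost.

## III. Algorithm

Every empirical mean below uses fresh data.

### A. Solving for the posteriors

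The basic routine multiplies the current features by fixed ones. It then retains the directions that are correlated across a pair.

> **Algorithm 1.** *Input:* pairs $(Y,Y')$, a feature map $\chi$ with $\|\chi\|\le1$, and an integer $S$.
>
> Start with empty vectors $\tilde\psi_0,\psi_0$. For $s=1,\dots,S$:
> 1. Set $\Phi=(1,\psi_{s-1})\otimes\chi$.
> 2. From $48S^{11}$ pairs, compute the mean $\hat C$ of $\Phi(Y)\Phi(Y)^\top$ and the symmetrized mean $\hat C'$ of $\Phi(Y)\Phi(Y')^\top$.
> 3. Put $W=(\hat C+I/S)^{-1/2}$. Let $V$ hold the orthonormal eigenvectors of $W\hat C'W$ with eigenvalue above $1/S$, keeping at most $S$ of them.
> 4. Set $\tilde\psi_s=V^\top W\Phi$ and $\psi_s=\tilde\psi_s\,\mathbf 1[\|\tilde\psi_s\|^2\le S]$.
>
> *Output:* $(\tilde\psi,\psi)=(\tilde\psi_s,\psi_s)$ for a uniformly random $s\in\{0,\dots,S-1\}$.

### B. Learning the merging score of sequences

For a linear sequence model and a target error $\epsilon\le1$, set
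$$D=\lceil 200TH/(w\epsilon)\rceil,\qquad \alpha=D^{-2},\qquad \zeta=D^{-40}.\tag{1}$$
Append to every sequence an independent symbol from $\nu$, for which $\rho=\sigma=1$. Call the new length $T$ again. Then $D\ge100TH/(w\epsilon)$.

The algorithm builds conditional densities $g_t$ and numerical approximations $\tilde g_t$ to them.

> **Algorithm 2.** For $h=1,\dots,T$:
> 1. Form *hybrid pairs* as follows. Take a pair of sequences and one uniform *tag* $j\in\{0,\dots,h\}$. Keep the first $j$ symbols of each sequence. Extend each independently to length $h$, using $g_t$ for $t<h$ and $\nu$ for $t=h$.
> 2. Run Algorithm 1 on hybrid pairs, with $\chi$ equal to $(1,\tilde g_1,\dots,\tilde g_{h-1},\phi_1,\dots,\phi_h)^{\otimes2}$ divided by a bound on its norm.
> 3. For $j=h-1,h$, let $\hat U_j(y)$ be the inner product of $\psi(y)$ with the empirical mean of $\mathbf 1[\text{tag}=j]\tilde\psi(Y)$. Put $\tilde U=\max(\hat U_{h-1},1/D)$.
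> 4. Let $q_h$ be $\hat U_h/\tilde U$ truncated to $[\alpha,2H]$, and let $g_h=q_h/\int q_h\,d\nu(y_h)$. Define $\tilde g_h$ by replacing this integral with an average over $\zeta^{-2}$ symbols, drawn now from $\nu$ and then fixed.
>
> After the last stage, let $\hat N$ be the empirical mean of $\mathbf 1[\text{tag}=T-1]\tilde\psi(Y)\tilde\psi(Y')^\top/(T+1)$.
>
> *Output:* the law $\hat p$ with conditional densities $g_t$, and
> $$\hat K(y,y')=\frac{\psi(y)^\top\hat N\psi(y')}{\tilde U(y)\tilde U(y')}\quad\text{truncated to }[0,1/w].$$

We sample $g_h$ exactly by rejection from $\nu$. The integer $S$ and the sample sizes are fixed polynomials in $D$ and $R$, chosen in the proof of Theorem 1.

### C. Converting points to sequences

Let $b$ be an integer budget. Put $B=b^{C_1}$, $T=B^{100}$ and $\delta=T^{-1/2}$, where $C_1$ is a sufficiently large integer.

Given a point $z_T\sim p^\tau$, let $\tau_t=\tau(1-\delta)^{t-T}$. Draw independent standard Gaussian vectors $y_1,\dots,y_T$, and set
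$$z_{t-1}=z_t-\sqrt{\delta\tau_{t-1}}\,y_t,\qquad y_0=z_0/\sqrt{\tau_0}.\tag{2}$$
Then $z_t\sim p^{\tau_t}$, and $z_t$ is a function of $y_0,\dots,y_t$. Our sequence is $(y_0,\dots,y_T)$, with $\nu=\mathcal N(0,I)$.

The features depend on a list $\mathcal F$ of frames. At time $0$ the feature is $\mathbf 1[\|y_0\|\le B]$. At time $t\ge1$, each frame in $\mathcal F\cup\{(0,3\tau_{t-1}I)\}$ contributes the block
$$\mathbf 1\big[\|\bar z\|\le B,\ \|y_t\|\le B\big]\,(1,\bar z,y_t)^{\otimes810},\qquad \bar z=F^{-1/2}(z_{t-1}-c).\tag{3}$$
The blocks are concatenated and divided by a bound on their norm.

> **Algorithm 3.** Start with $\mathcal F=\{(0,3e^bI)\}$. For $i=1,\dots,5b$, set $\tau=2^{-i}e^b$ and do the following:
> 1. Add $\mathcal N(0,\tau I)$ noise to the data. Run Algorithm 2 on the sequences (2), with $w=1/b$ and $\epsilon=b^{-7}$.
> 2. Repeat this trial $b^2$ times. Draw independent points $c,x_1,\dots,x_{N_0}$ from $p^\tau$, where $N_0=C_2b^3$. Accept each $x_j$ with probability $\hat K(c,x_j)/b$. Let $F$ be the sum of $(x_j-c)(x_j-c)^\top$ over accepted points. If $F\succ0$, add $(c,F)$ to $\mathcal F$.
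>
> *Output:* the last score $\hat K$, and the law $\hat p$ of $z_T$ under the last learned sequence model.

### D. Selecting the final clustering

> **Algorithm 4.** Put $\eta=b^{-C_3}$. Each empirical mean uses $\eta^{-2}$ samples.
> 1. Run Algorithm 3 with budget $b/\eta^2$, and truncate $\hat K$ to $[0,b]$.
> 2. Draw points $c_1,\dots,c_{\eta^{-2}}$ from $p$. Set $\Psi(x)=\eta\,(\hat K(c_i,x))_i$.
> 3. Compute the symmetrized empirical mean $\hat M$ of $\Psi(X)\Psi(X')^\top$ over pairs. Let $\hat L$ count its eigenvalues above $b^{-3}/4$. Use their eigenvectors to form $\hat W$ with $\hat W\hat M\hat W^\top=I_{\hat L}$.
> 4. Compute the symmetrized empirical mean $\hat{\mathcal T}$ of $\hat W\Psi(X)\otimes\hat W\Psi(X')\otimes\hat W\Psi(X'')$ over triples. Contract it with a standard Gaussian vector, and let $\hat o_k$ be the unit eigenvectors of the resulting matrix.
> 5. Put $f_k^*=\langle\hat o_k,\hat W\Psi\rangle/\hat{\mathcal T}(\hat o_k,\hat o_k,\hat o_k)$. Let $\hat\pi_k(x)$ be the empirical mean of $\hat K(x,c)f_k^*(c)$ over $c\sim p$.
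>
> *Output:* $\hat L$ and the clustering rule $x\mapsto\arg\max_k\hat\pi_k(x)$.

## IV. Theoretical Analysis

### A. Assumptions and their motivation

Throughout, $b$ exceeds a sufficiently large absolute constant.

**Model 1.** The components are $\mu_k=\mathcal N(m_k,\Sigma_k)$ in $\mathbb R^n$, with
$$n\le b,\qquad w_k\ge1/b,\qquad\|m_k\|^2\le e^b,\qquad e^{-b}I\preceq\Sigma_k\preceq e^bI .$$

Every nonsingular Gaussian mixture satisfies this for large $b$, and the numerical range of its parameters enters only logarithmically. A noisy union of subspaces is the case in which $\Sigma_k$ is a low rank matrix plus a noise covariance. The subspaces may be affine, dependent, intersecting or nested.

**Remark 1.** Counting and labelling require some further condition, since two components could coincide. We use $\lambda\ge1/b$. The matrix $\Gamma$ is similar to the stochastic matrix with entries $\mathbb E_{\mu_k}\pi_l$. Gershgorin's theorem therefore gives
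$$\lambda\ge2\min_k\mathbb E_{\mu_k}\pi_k-1 .$$
So it suffices that, in each component, the correct label has average posterior slightly above $1/2$.

For the Bhattacharyya coefficient $\mathrm{BC}_{kl}=\int\sqrt{d\mu_k\,d\mu_l}$, the inequality $\pi_k\pi_l\le\sqrt{\pi_k\pi_l}$ gives
$$\mathbb E_{\mu_k}\pi_l\le\sqrt{w_l/w_k}\;\mathrm{BC}_{kl},\qquad\text{where }\sum_l\sqrt{w_l/w_k}\le1/w.\tag{4}$$
Thus pairwise Bhattacharyya distances of at least $\log(4/w)$ imply $\lambda\ge1/2$.

### B. Behaviour of the learned scores

The first lemma says that Algorithm 1 solves a linear system that it is never shown.

**Lemma 1.** *Let $(Y,Y')$ be a pair from any mixture with label $\iota\in\{1,\dots,M\}$ and posterior vector $u(y)$. Let $A(y)$ be a matrix with $M$ columns and $d$ a vector. Suppose that the constant $1$ and all entries of $A^\top A$ and $A^\top d$ have the form $\langle\theta,\chi(y)\rangle$ with $\|\theta\|\le R$. For $S\ge M$, define from the output of Algorithm 1*
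$$f_i(y)=\big\langle\mathbb E\big[\mathbf 1[\iota=i]\tilde\psi(Y)\big],\psi(y)\big\rangle .$$
*Then, averaging over both $Y$ and the algorithm,*
$$\mathbb E\|A(f-u)\|^2\le\mathbb E\|Au-d\|^2+23M^2R^3/S .$$

*Proof.* See Appendix A. ∎

We now identify the system at stage $h$ of Algorithm 2. When describing this system, read $g_h=\tilde g_h=1$, since the last symbol is proposed from $\nu$. All $g_t$ and $\tilde g_t$ lie in $[\alpha/(2H),2H/\alpha]\subseteq[D^{-3},D^3]$.

A hybrid pair is a pair from a mixture with labels $(k,j)$. This label has weight $w_k/(h+1)$ and density $\prod_{t\le j}\rho_{k,t}\prod_{t>j}g_t$. Hence the posteriors satisfy
$$g_j\,u_{k,j}=\rho_{k,j}\,u_{k,j-1}.\tag{5}$$
Let $A(y)v=d$ denote the system
$$\begin{aligned}\tilde g_j\,v_{k,j}-\sigma_{k,j}\,v_{k,j-1}&=0&&(k\le L,\ 1\le j\le h),\\ v_{k,0}-w_k\textstyle\sum_l v_{l,0}&=0&&(k\le L),\\ \textstyle\sum_{k,j}v_{k,j}&=1 .\end{aligned}\tag{6}$$
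The posterior $u$ satisfies the last two lines exactly.

**Lemma 2.** *Suppose that at $y$ we have $\prod_{t=i+1}^j\sigma_{k,t}/\tilde g_t\le D^3$ for all $k$ and all $0\le i\le j\le h$. Then $\|e\|_1\le D^8\|A(y)e\|$ for every vector $e$.*

*Proof.* Put $r=\|Ae\|$, $e_0=\sum_le_{l,0}$ and $\Lambda_{k,j}=\prod_{t\le j}\sigma_{k,t}/\tilde g_t\ge0$. Solving the first two lines of (6) forward in $j$ gives
$$e_{k,j}=w_k\Lambda_{k,j}e_0+\Delta_{k,j},\qquad|\Delta_{k,j}|\le(h+1)D^6r .$$
The last line gives $|e_0|\sum_{k,j}w_k\Lambda_{k,j}\le r+\|\Delta\|_1$. Therefore
$$\|e\|_1\le r+2\|\Delta\|_1\le3L(h+1)^2D^6r\le D^8r .\qquad∎$$

**Theorem 1.** *For any linear sequence model with defect at most $D^{-40}$, where $D$ is given by (1), Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\epsilon,\qquad\mathbb E\|\hat K-K\|_1\le\epsilon .$$
*It uses $(DR)^{O(1)}$ pairs. Training, sampling $\hat p$ and evaluating $\hat K$ take time polynomial in $D$, $R$, and the dimension and evaluation cost of the features.*

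*Proof.* Expectations include the randomness of the algorithm. Let $\rho_t$ denote the conditional density of $y_t$ under $p$.

*Step 1: the residual is small at every stage.* By (5), the $(k,j)$ entry of $Au-d$ in the first line of (6) equals
$$(\tilde g_j-g_j)u_{k,j}+(\rho_{k,j}-\sigma_{k,j})u_{k,j-1}.$$
It is also a difference of two numbers in $[0,D^3]$, so its absolute value is at most $D^3$.

Multiplying by $u_{k,j}$ turns an expectation into $w_k/(h+1)$ times the expectation under label $(k,j)$. Under both labels $(k,j)$ and $(k,j-1)$, the prefix $y_{<j}$ has law $\mu_k$.

For each fixed prefix, the average defining $\tilde g_j$ has expected absolute error at most $2H\zeta$. Hence
$$\mathbb E\sup_{y_j}|\tilde g_j-g_j|\le(2H/\alpha^2)\,2H\zeta\le D^6\zeta.\tag{7}$$
Since $g_j\le D^3$, the mean of $\rho_{k,j}-\sigma_{k,j}$ under label $(k,j-1)$ is at most $D^3\zeta$. Summing over $k$ and $j$ gives $\mathbb E\|Au-d\|^2\le2D^9\zeta$.

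The entries of $A$ are linear in $(1,\tilde g_1,\dots,\tilde g_{h-1},\phi_1,\dots,\phi_h)$. Thus Lemma 1 applies, conditionally on the earlier stages, with coefficient bound $(DR)^{O(1)}$. Choose $S$ so that its last term is at most $\zeta$. Then
$$\mathbb E\|A(f-u)\|^2\le D^{10}\zeta=D^{-30}.\tag{8}$$
This bound does not depend on how well the earlier $g_t$ approximate $\rho_t$.

*Step 2: regular prefixes give accurate posteriors.* Call $y_{\le t}$ *regular* if both of the following hold:

- (R1) $\prod_{s=i+1}^j\rho_{k,s}/\rho_s\le D^2$ for all $k$ and $0\le i<j\le t$.
- (R2) $g_s/\rho_s$ and $\tilde g_s/\rho_s$ are within $1/(2T)$ of $1$ for all $s\le t$.

Under (R2), products of $\rho_s/g_s$ or of $\rho_s/\tilde g_s$ over an interval lie in $[1/2,2]$. Suppose $y_{<h}$ is regular. For every $y_h$, the products in Lemma 2 are then at most $2D^2H\le D^3$.

Put $U_j=\sum_ku_{k,j}$ and
$$\beta(y)=\max\big(\|f-u\|_1,\ |\hat U_{h-1}-U_{h-1}|,\ |\hat U_h-U_h|\big).$$
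We always have $\|\psi\|^2\le S$ and $\|\tilde\psi\|^2\le2S^2$. So polynomially many samples ensure $\mathbb E\sup_y|\hat U_j-\sum_kf_{k,j}|\le\zeta$.

The law of $y_{<h}\sim p$ followed by $y_h\sim\nu$ is the hybrid law given tag $h-1$. It is therefore at most $h+1$ times the full hybrid law. Lemma 2, (8) and Cauchy–Schwarz give
$$\mathbb E\Big[\mathbf 1[y_{<h}\text{ regular}]\int\beta\,d\nu(y_h)\Big]\le(h+1)D^8D^{-15}+2\zeta\le D^{-6}.\tag{9}$$

*Step 3: the next conditional density is accurate.* For $j<h$, $U_j$ is proportional to $\prod_{t\le j}\rho_t/g_t$, and $U_h=\rho_hU_{h-1}$. If $y_{<h}$ is regular and $\rho_h\le2H$, it follows that
$$U_{h-1}\ge\frac1{4h+8H}\ge\frac1D,\qquad|q_h-\rho_h|\le\alpha+3HD\beta.\tag{10}$$
Where $\rho_h>2H$, we have $|q_h-\rho_h|\le\rho_h\le2(\rho_h-H)$. Now $\rho_h$ is the posterior average of the $\rho_{k,h}$, and $\sigma_{k,h}\le H$. By the definition of the defect, this region contributes at most $2\zeta$ in expectation. Consequently,
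$$\mathbb E\Big[\mathbf 1[y_{<h}\text{ regular}]\int|q_h-\rho_h|\,d\nu\Big]\le\alpha+3HD^{-5}+2\zeta\le2\alpha.\tag{11}$$
Normalization at most doubles the $L^1$ distance to a density. So (11) holds for the newly defined $g_h$ with bound $4\alpha$. By (7), it holds for $\tilde g_h$ with bound $5\alpha$.

*Step 4: most sequences are regular.* Under $p$, each product in (R1) has mean at most $1$. By Markov's inequality, (R1) fails somewhere with probability at most $LT^2/D^2$.

By Step 3 and Markov's inequality, the probability that $y_{<h}$ is regular and (R2) fails at $h$ is at most $2T(4\alpha+5\alpha)$. Summing over the first failure of (R2) gives
$$\mathbb P(y\text{ is not regular})\le\frac{(L+18)T^2}{D^2}\le\frac{w\epsilon^2}{500}.\tag{12}$$
Couple $p$ and $\hat p$ optimally, one symbol at a time. By (11) and (12), the sequences differ with probability at most $2T\alpha+w\epsilon^2/500\le\epsilon$.

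*Step 5: the merging score.* At the last stage $\rho_T=1$. Write $U=U_{T-1}$. Then $u_{k,T-1}=\pi_kU$, and $U\ge1/D$ on regular sequences.

Let $N$ be the population version of $\hat N$. Conditional independence within a hybrid pair gives
$$\psi(y)^\top N\psi(y')=\sum_k\frac{f_{k,T-1}(y)f_{k,T-1}(y')}{w_k}.$$
Replacing $f$ by $u$ on the right gives $K(y,y')U(y)U(y')$. For regular $y$ and $y'$, we obtain
$$|\hat K-K|\le\frac{4D^2}{w}\big(\beta(y)+\beta(y')\big)+D^2S\|\hat N-N\| .$$
To see this, expand the numerator and denominator when both $\beta$'s are at most $1$. Otherwise use $|\hat K-K|\le1/w$.

Take enough samples that $S\,\mathbb E\|\hat N-N\|\le\zeta$. Then (9) and (12) yield
$$\mathbb E\|\hat K-K\|_1\le8D^{-4}/w+D^2\zeta+\epsilon^2/250\le\epsilon .$$
The running time is verified in Section IV-C. ∎

**Corollary 1.** *Consider a mixture of Bayesian networks on $T$ variables over a finite alphabet $\mathcal A$, with in-degree at most $r$ and a common known ordering. The graphs may be unknown and different. The conclusions of Theorem 1 hold in time polynomial in $(T|\mathcal A|)^{r+1}$, $1/w$ and $1/\epsilon$.*

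*Proof.* Let $\nu$ be uniform. Use as features the suitably scaled indicators of all assignments to at most $r+1$ of the variables $y_1,\dots,y_t$. Then $H=|\mathcal A|$ and the defect is zero. ∎

For Gaussians, the next two lemmas feed each other. Frames provide a linear sequence model, and its merging score provides new frames. Both are proved in Appendix B.

**Lemma 3.** *Assume Model 1, $e^{-3b}\le\tau\le e^b$ and $B\ge b^7$. Suppose that, for every component and every level in $[\tau,e^b]$, some frame in $\mathcal F$ fits with quality $B$. Then (2) and (3) define a linear sequence model with $H=2$, $R=(T|\mathcal F|)^{O(1)}$ and defect at most $T^{-80}$.*

**Lemma 4.** *Assume Model 1, let $C_2$ be sufficiently large, and suppose that $\|\hat K-K^\tau\|_1\le1/(10N_0)$ under $p^\tau\otimes p^\tau$. For each $k$, one trial of Algorithm 3 produces, with probability at least $1/(2b)$, a frame fitting $k$ at level $\tau$ with quality $b^{C_4}$. The constant $C_4$ does not depend on $C_1$.*

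**Theorem 2.** *Under Model 1, Algorithm 3 uses at most $b^C$ pairs and $b^C$ operations. With probability at least $1-1/b$, its outputs satisfy*
$$\mathrm{TV}(\hat p,p)\le1/b,\qquad\|\hat K-K\|_1\le1/b .$$

*Proof.* Choose $C_1\ge\max(7,C_4+1)$. We show inductively that, before stage $i$, every component has a frame of quality $b^{C_4}$ at each level $2^{-j}e^b$ with $j<i$. The initial frame gives this for $i=1$.

By Definition 5, the hypothesis of Lemma 3 then holds at stage $i$. In this application $D\le T^2$, so the defect is at most $D^{-40}$ and Theorem 1 applies. The randomness in (2) is independent of the component given $z_T$. Hence the merging score of the sequences equals $K^\tau$.

By Markov's inequality, the hypothesis of Lemma 4 fails with probability at most $10N_0b^{-7}=O(b^{-4})$. If it holds, the $b^2$ trials miss some component with probability at most $be^{-b/2}$. The induction therefore succeeds through all stages with probability $1-O(b^{-3})$.

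At the last stage, both errors relative to $p^\tau$ are at most $b^{-3}$, except with probability $2b^{-4}$. Also $\tau\le e^{-2b}$, so Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(m_k,\Sigma_k^\tau),\mu_k\big)\le\sqrt n\,e^b\tau\le\sqrt b\,e^{-b}.$$
Replacing $p^\tau$ by $p$ thus changes the marginal law, the product law and the pair law by $O(\sqrt b\,e^{-b})$. Since the pair law is $K\cdot(p\otimes p)$ and $0\le\hat K\le b$, both claims follow from the triangle inequality. ∎

**Theorem 3.** *Assume Model 1 and $\lambda\ge1/b$. Algorithm 4 uses at most $b^C$ initial clusters and $b^C$ operations. With probability at least $1-1/b$:*

*a) $\hat L=L$. This part uses only pairs.*

*b) After a permutation of the labels, $\int\|\hat\pi-\pi\|_1\,dp\le1/b$. The clustering rule misclassifies a new point with probability at most the Bayes error plus $1/b$.*

*Proof.* See Appendix C. ∎

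**Remark 2.** Given $N$ initial clusters, set $b=\lfloor N^{1/C}\rfloor$. The hypotheses remain true when $b$ increases. Both theorems therefore hold for every $N$ above a polynomial threshold, with no input other than the data.

### C. A note on complexity

Algorithm 1 stores at most $S$ features in each of $S$ rounds. Given $\chi(y)$, its output is computed in one pass through those rounds.

Algorithm 2 does not require nested resampling. Evaluating $q_h(y_{\le h})$ uses $\tilde g_1,\dots,\tilde g_{h-1}$ only along the given prefix. We compute these values once and store them. Normalization and rejection sampling at time $h$ change only $y_h$, and reuse the stored values. Rejection takes at most $2H/\alpha$ trials in expectation. The costs of the $T$ stages therefore add.

Each stage of Algorithm 3 inherits only a list of $O(b^3)$ frames. All the stated running times follow.

## V. Utility of the Algorithm

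The results show that a very small amount of grouping removes the computational barrier for Gaussian mixtures. In particular, three points per initial cluster suffice for nearly optimal noisy subspace clustering whenever $\lambda$ is at least inverse polynomial. No assumption on the angle distributions is needed.

The initial clusters must be pure and independent in the sense of Definition 1. Repeated measurements of unlabelled sources have this form. The nearest-neighbour initialization of [1] need not have it, and we make no claim about that initialization. Our exponents are also very large. The results concern polynomial time solvability, and we report no experiments.

## VI. Conclusions

Pairs of points make arbitrary Gaussian mixtures learnable in polynomial time. Under quantitative linear independence of the components, they also determine the number of clusters, and triples achieve the Bayes error up to any prescribed accuracy. It remains open whether pairs suffice for this last conclusion, and whether the method can be made practical.

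## Appendix A: Proof of Lemma 1

Let $\omega_i=\mathbb P(\iota=i)$, and define
$$\mathcal L(f)=\sum_i\mathbb E\big(\mathbf 1[\iota=i]-f_i(Y)\big)^2=\mathcal L(u)+\mathbb E\|f-u\|^2 .$$
Write $f^s$ for the function in the lemma at round $s$. Then $f^0=0$ and $\mathcal L(f^0)=1$.

*Sampling error.* Fix a round and condition on the earlier ones. Put $\beta_i=\mathbb E[\mathbf 1[\iota=i]\Phi(Y)]$. The population matrices are
$$C=\mathbb E\,\Phi\Phi^\top,\qquad C'=\sum_i\beta_i\beta_i^\top/\omega_i .$$
Since $\|\Phi\|^2\le2S$, Chebyshev's inequality in Frobenius norm shows that
$$\|\hat C-C\|\le S^{-2},\qquad\|\hat C'-C'\|\le S^{-2}\tag{13}$$
in all rounds, except with probability $1/(6S^4)$.

We always have $\|f\|\le\sqrt2S^{3/2}$ and $\|A\|^2\le MR$. The exceptional event therefore contributes at most $MR/S$ to the claimed expectation. Assume (13) from now on.

*Pruning loses little.* By (13), $WCW\preceq I$ and $\|W(\hat C'-C')W\|\le1/S$. Since $C'$ has rank at most $M$, at most $M$ eigenvalues exceed the threshold, and all of them are kept. On the discarded space, $WC'W$ has norm at most $2/S$. Hence $a_i=V^\top W\beta_i$ satisfies
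$$\|a_i\|^2\ge\|W\beta_i\|^2-2\omega_i/S.\tag{14}$$
For every vector $\theta$,
$$\begin{aligned}\|W\beta_i\|^2&\ge2\langle\theta,\beta_i\rangle-\theta^\top(\hat C+I/S)\theta\\&\ge\omega_i-\mathbb E\big(\mathbf 1[\iota=i]-\langle\theta,\Phi\rangle\big)^2-2\|\theta\|^2/S.\end{aligned}\tag{15}$$
Also $a_i=\mathbb E[\mathbf 1[\iota=i]\tilde\psi_s]$ and $\mathbb E\,\tilde\psi_s\tilde\psi_s^\top\preceq I$. Thus
$$\mathbb E\big(\mathbf 1[\iota=i]-\langle a_i,\tilde\psi_s\rangle\big)^2\le\omega_i-\|a_i\|^2.\tag{16}$$
In particular, $\|a_i\|\le1$. Replacing $\tilde\psi_s$ by $\psi_s$ increases the total loss by at most $\mathbb P(\|\tilde\psi_s\|^2>S)\le M/S$.

Let $f'$ be any function with coordinates $\langle\theta_i,\Phi\rangle$, where $\|\theta_i\|\le3R$. Combining (14)–(16) gives
$$\mathcal L(f^s)\le\mathcal L(f')+21MR^2/S.\tag{17}$$

*The enlarged space contains a gradient step.* Put $\gamma=1/(MR)$ and
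$$f'=f^{s-1}-\gamma A^\top(Af^{s-1}-d).$$
Each coordinate of $f'$ is linear in $\Phi$, with coefficient norm at most $R+\gamma MR+\gamma R\le3R$.

Let $e=f^{s-1}-u$ and $r=Au-d$. Since $\gamma\|A\|^2\le1$, we have pointwise
$$\begin{aligned}\|f'-u\|^2&\le\|e\|^2-2\gamma\langle Ae,Ae+r\rangle+\gamma\|Ae+r\|^2\\&=\|e\|^2-\gamma\|Ae\|^2+\gamma\|r\|^2 .\end{aligned}$$
Insert this in (17) and sum over the rounds:
$$\frac1S\sum_{s=0}^{S-1}\mathbb E_Y\|A(f^s-u)\|^2\le\mathbb E\|r\|^2+\frac{1+21MR^2}{\gamma S}.$$
Adding the contribution of the exceptional event proves the lemma. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Fix $k$ and $t\ge1$. Put
$$\Sigma=\Sigma_k^{\tau_{t-1}},\qquad P=\tau_{t-1}\Sigma^{-1}\preceq I,\qquad s=\sqrt{\tau_{t-1}}\,\Sigma^{-1}(z_{t-1}-m_k).$$
Gaussian conditioning in (2) shows that, given the past, $y_t\sim\mathcal N(-\sqrt\delta\,s,I-\delta P)$. Therefore
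$$\ell:=\log\rho_{k,t}=-\tfrac12\log\det(I-\delta P)-\tfrac12(y_t+\sqrt\delta s)^\top(I-\delta P)^{-1}(y_t+\sqrt\delta s)+\tfrac12\|y_t\|^2 .$$

Choose a frame fitting $k$ at level $\tau_{t-1}$ with quality $B$. If this level exceeds $e^b$, the frame $(0,3\tau_{t-1}I)$ works. Definition 5 gives
$$\|s\|^2\le\|\Sigma^{-1/2}(z_{t-1}-m_k)\|^2\le B(\|\bar z\|+1)^2 .$$
Thus $\ell$ is a quadratic polynomial in $(\bar z,y_t)$ with coefficient norm $T^{O(1)}$.

Let $E$ be the event in (3). On $E$ we have $\|s\|\le B^2$. Since $\delta=B^{-50}$,
$$|\ell|\le n\delta+\delta\|y_t+\sqrt\delta s\|^2+\sqrt\delta\|y_t\|\|s\|+\delta\|s\|^2/2\le T^{-1/5}.$$
The Taylor polynomial of $e^\ell$ of degree $405$ therefore has relative error at most $T^{-81}$ on $E$. Define
$$\sigma_{k,t}=(1-T^{-81})\,\mathbf 1_E\sum_{j=0}^{405}\ell^j/j!\,.$$
This is linear in the features, with the stated coefficient bound. It vanishes off $E$, and on $E$ it satisfies
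$$(1-2T^{-81})\rho_{k,t}\le\sigma_{k,t}\le\rho_{k,t}\le2 .$$
Under component $k$, both $\bar z$ and $y_t$ are Gaussian, with mean of norm at most $1$ and covariance at most $I$. Gaussian concentration gives $\mathbb P(E^c)\le2e^{-B^2/8}$. The defect is at most $2T^{-81}+2e^{-B^2/8}\le T^{-80}$.

For $t=0$, we have $y_0\sim\mathcal N(m_k/\sqrt{\tau_0},I+\Sigma_k/\tau_0)$. Put $\kappa=e^b/\tau_0\le e^{4b-\sqrt T}$. When $\|y_0\|\le B$,
$$\log\rho_{k,0}\ge-(n+1)\kappa/2-B\sqrt\kappa\ge-T^{-81}.$$
So $\sigma_{k,0}=(1-T^{-81})\mathbf 1[\|y_0\|\le B]$ has the required properties. ∎

### Proof of Lemma 4

We drop the superscript $\tau$. First run the trial with the true score. Since
$$K(c,x)\,p(dx)=\sum_l\pi_l(c)\,\mu_l(dx),$$
the trial has the following equivalent description. Given $c$, each candidate independently receives *source* $l$ with probability $\pi_l(c)/b$, and is then drawn from $\mu_l$ and accepted. With the remaining probability it is rejected.

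With probability at least $1/b$, the point $c$ comes from component $k$. Condition on this event.

*Lower bound on $F$.* We have
$$\mu_k\{\pi_k<1/(10b)\}\le\frac1{10bw_k}\le\frac1{10}.$$
Outside this event, the number of candidates with source $k$ is binomial with mean at least $C_2n/10$. Each of them satisfies
$$x-c=[\Sigma_k^{1/2},\ m_k-c]\,(g,1)$$
for an independent standard Gaussian $g$.

The vectors $(g,1)$ are isotropic and sub-Gaussian. A sufficiently large constant multiple of $n$ of them have a sum of outer products at least $I$, with probability at least $0.95$ [22, Theorem 4.6.1]. So for large $C_2$, except with further probability $1/10$,
$$F\succeq\Sigma_k+(m_k-c)(m_k-c)^\top .$$

*Upper bound on $F$.* Put $\xi=1/(10N_0)$, and call $l$ *near* if $\mathrm{BC}_{kl}\ge\xi$. By (4), the expected number of candidates with a source that is not near is at most $N_0\xi=1/10$.

Let $r_i$ be the eigenvalues of $\Sigma_k^{-1}\Sigma_l$, and let $\Delta=m_l-m_k$. Gaussian integration gives
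$$\mathrm{BC}_{kl}=\prod_i\Big(\frac{2\sqrt{r_i}}{1+r_i}\Big)^{1/2}\exp\Big(-\tfrac14\Delta^\top(\Sigma_k+\Sigma_l)^{-1}\Delta\Big).$$
Every factor is at most $1$. For near $l$, this implies
$$\Sigma_l\preceq4\xi^{-4}\Sigma_k,\qquad\Delta^\top\Sigma_k^{-1}\Delta\le32\xi^{-4}\log(1/\xi).$$
Also $\mathbb E\|\Sigma_k^{-1/2}(c-m_k)\|^2=n$. The near sources therefore contribute $b^{O(1)}$ to $\operatorname{tr}(\Sigma_k^{-1}F)$ in expectation. By Markov's inequality, their contribution is at most $b^{C_4}$, except with probability $1/10$.

Outside these four exceptional events, the frame fits with quality $b^{C_4}$. The ideal trial thus succeeds with unconditional probability at least $0.6/b$.

Finally, couple the acceptance decisions made with $K$ and $\hat K$. They differ with probability at most $N_0\|\hat K-K\|_1/b\le0.1/b$. ∎

## Appendix C: Proof of Theorem 3

Call an error *small* if it is at most $b^{O(1)}\eta$, with an exponent independent of $C_3$. Every empirical mean below averages vectors or tensors of norm $b^{O(1)}$. By Chebyshev's inequality, all their errors are small with probability $1-O(b^{-2})$.

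*Counting.* By Theorem 2, we may assume that $\hat K-K$ has norm at most $\eta$ in $L^2(p\otimes p)$. Put $v_k=\pi_k/\sqrt{w_k}$. These functions have norm at most $1$ in $L^2(p)$, and their Gram matrix is $\Gamma$.

As an integral operator, $K=\sum_kv_k\otimes v_k$. Hence the functions $Kv_k$ have Gram matrix $\Gamma^3$. With $\Psi_k=\mathbb E_{\mu_k}\Psi$, we have
$$\sqrt{w_kw_l}\,\langle\Psi_k,\Psi_l\rangle=\eta^2\sum_i(\hat Kv_k)(c_i)(\hat Kv_l)(c_i).$$
This matrix differs from $\Gamma^3$ by a small error. For large $C_3$, the matrix $\sum_kw_k\Psi_k\Psi_k^\top$ therefore has exactly $L$ nonzero eigenvalues, each at least $b^{-3}/2$. It is the expectation of $\hat M$, so Weyl's inequality proves a).

*Decomposition.* We have $\|\hat W\|^2\le4b^3$. The square matrix with columns $\sqrt{w_k}\,\hat W\Psi_k$, multiplied by its transpose, differs from $I$ by a small error. By polar decomposition, its columns are within a small error of an orthonormal basis $o_1,\dots,o_L$. Conditional independence within triples now gives, up to a small error,
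$$\hat{\mathcal T}=\sum_kw_k^{-1/2}o_k^{\otimes3}.$$

Contracting the right side with a standard Gaussian $g$ gives eigenvectors $o_k$ and eigenvalues $w_k^{-1/2}\langle g,o_k\rangle$. These eigenvalues are independent Gaussians with variance at least $1$. With probability $1-O(b^{-2})$, all their gaps exceed $b^{-4}$ and $\|g\|\le b^2$.

A symmetric perturbation moves a unit eigenvector, up to sign, by at most a constant times its norm divided by the eigenvalue gap (Davis–Kahan [22, Theorem 4.5.5]). After relabelling, $\hat o_k=\pm o_k$ and $\hat{\mathcal T}(\hat o_k,\hat o_k,\hat o_k)=\pm w_k^{-1/2}$ up to small errors, with the same sign. It follows that $|f_k^*|\le b^{O(1)}$ and that $\mathbb E_{\mu_l}f_k^*-\mathbf 1[k=l]$ is small.

*Posteriors.* By the definition of $K$,
$$\int K(x,c)f_k^*(c)\,p(dc)=\sum_l\pi_l(x)\,\mathbb E_{\mu_l}f_k^* .$$
The right side is within a small error of $\pi_k(x)$. Replacing $K$ by $\hat K$, and the integral by its empirical mean, adds a small error in $L^2(p)$. For large $C_3$, we conclude that $\int\|\hat\pi-\pi\|_1\,dp\le1/b$.

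At each $x$, choosing the largest $\hat\pi_k$ instead of the largest $\pi_k$ loses at most $\|\hat\pi(x)-\pi(x)\|_1$ in success probability. This proves b). ∎

## References

[1] V. Menon, Gokularam M and S. Kalyani, "Subspace clustering without knowing the number of clusters: A parameter free approach," arXiv:1909.04406, 2019.

[2] R. Vidal, "Subspace clustering," *IEEE Signal Processing Magazine*, 2011.

[3] M. Soltanolkotabi, E. Elhamifar and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[4] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[5] A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," *FOCS*, 2010.

[6] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari and D. Steurer, "Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures," arXiv:2411.12438.

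[7] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[8] I. Diakonikolas, D. M. Kane, S. Karmalkar, J. C. H. Lee and T. Pittas, "On learning parallel pancakes with mostly uniform weights," *ICML*, 2025.

[9] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," *STOC*, 2021.

[10] J. Li and A. Liu, "Clustering mixtures with almost optimal separation in polynomial time," arXiv:2112.00706.

[11] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," arXiv:2411.15669.

[12] Y. Cao, H. Qi and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[13] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Statist.*, 2019.

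[14] A. Ritchie, R. A. Vandermeulen and C. Scott, "Consistent estimation of identifiable nonparametric mixture models from grouped observations," arXiv:2006.07459.

[15] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Mach. Learn. Res.*, 2014.

[16] L. Song, A. Anandkumar, B. Dai and B. Xie, "Nonparametric estimation of multi-view latent variable models," *ICML*, 2014.

[17] A. Jain, R. Sen, W. Kong, A. Das and A. Orlitsky, "Linear regression using heterogeneous data batches," arXiv:2309.01973.

[18] L. Wiskott and T. J. Sejnowski, "Slow feature analysis: Unsupervised learning of invariances," *Neural Computation*, 2002.

[19] B. Rhodes, K. Xu and M. U. Gutmann, "Telescoping density-ratio estimation," *NeurIPS*, 2020.

[20] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli, "Deep unsupervised learning using nonequilibrium thermodynamics," *ICML*, 2015.

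[21] A. Kitaev, A. Shen and M. Vyalyi, *Classical and Quantum Computation*. AMS, 2002.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
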